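# The Optimal Balance of Primal and Dual Bregman Subproblems for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dual subproblem of a saddle point problem is cheaper than the primal one, it is natural to solve it more often and to adapt the Bregman kernels. We determine how much these two devices can gain. Consider all methods that solve $N$ primal and $M$ dual subproblems with arbitrary, adaptively chosen convex kernels, for a bilinear coupling of rank at most $d$. For $M$ between a fixed power of $dN$ and an exponential in $d$, the best attainable duality gap lies between $cN^{-1}e^{-C\gamma N}$ and $C\min\{N^{-1},e^{-c\gamma N}\}$. Here $c,C$ are absolute constants, $\gamma=(\log M)/d$ for deterministic methods, and $\gamma=\sqrt{(\log M)/d}$ for randomized methods. Thus no choice of kernels improves the order of the primal-dual hybrid gradient method during the first $1/\gamma$ primal steps. At high accuracy each digit costs $\Theta(1/\gamma)$ primal steps, and randomization reduces this cost to its square root.

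## 1. Introduction

We study the number of subproblems needed to solve the saddle point problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Ax,y\rangle-g(y),\tag{1.1}$$

where $f$ and $g$ are proper closed convex functions with bounded domains. We scale the problem so that both domains lie in Euclidean unit balls and $\|A\|\le1$. The rank of $A$ is at most $d$.

A splitting method never places $f$ and $g$ in the same subproblem. It solves primal and dual subproblems

$$\min_x\{f(x)+\psi(x)\}\qquad\text{and}\qquad\min_y\{g(y)+\phi(y)\},\tag{1.2}$$

where $\psi$ and $\phi$ collect the linear and Bregman proximal terms. The primal-dual hybrid gradient (PDHG) method [6] solves one of each per iteration and reaches a gap $O(1/N)$ after $N$ iterations.

The two costs are often unequal, and several methods shift work to the dual side. Examples are the balanced augmented Lagrangian method [10] and the symmetric primal-dual algorithm [11]. The triple-Bregman balanced primal-dual algorithm (TBDA) of Yu and He [24] solves two dual subproblems per primal one and gives each subproblem its own kernel. Its guarantee is again $O(1/N)$, with a larger range of step sizes. This raises the following question. *If the kernels are arbitrary and $M$ dual subproblems are affordable, how many primal subproblems are needed?*

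Earlier work gives partial information. For Euclidean proximal steps, the order $1/N$ is optimal in high dimension [16, 23]. Related bounds hold for distributed methods under span assumptions [2]. Cutting-plane methods need about $d\log(1/\varepsilon)$ oracle calls on each side [15]. Sliding methods reduce the calls to one oracle without increasing the order of the calls to the other [14, 20]. With arbitrary kernels, however, the two counts can be traded against each other: unlimited dual work reveals $g^*\circ A$, and one primal step with this kernel solves the problem.

In this paper we determine the trade-off. Let $\mathcal E(N,M)$ be the smallest gap that can be guaranteed with $N$ primal and $M$ dual subproblems. For $(2dN)^C\le M\le e^{cd}$, Theorem 5.5 shows that

$$\frac cN\,e^{-C\gamma N}\le\mathcal E(N,M)\le C\min\Big\{\frac1N,\;e^{-c\gamma N}\Big\},\qquad
\gamma=\begin{cases}(\log M)/d&\text{(deterministic)},\\[2pt] \sqrt{(\log M)/d}&\text{(randomized)}.\end{cases}\tag{1.3}$$

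For example, let $M$ be a sufficiently large fixed power of $d$. A gap of $d^{-2}$ then takes $\Theta(d)$ primal subproblems deterministically and $\Theta(\sqrt{d\log d})$ with randomization. The lower bounds allow all convex kernels, including variable metrics, entropies and barriers. To our knowledge, neither lower bounds of this generality nor the trade-off (1.3) were known.

The proofs build on several earlier ideas. Our deterministic algorithm replaces the centroid in the center-of-gravity method by a floating body (cf. [12]). Our randomized algorithm combines proximal path following [22] with simulated annealing [13, 17], which is closely related to the entropic barrier [1, 4]. Those works suggest an upper bound near $\sqrt d\log(1/\varepsilon)$. The sharp dependence on $M$ needs long steps with an empirical kernel, whose sample size follows the principle of [7]. The lower bounds split a chain into odd and even links, as in [2, 23]. The randomized one adapts the wall of Bubeck et al. [5], which refines [19]. The gap between the two models is reminiscent of the difficulty of deterministic volume computation [3].

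Section 2 fixes the model. Sections 3 and 4 present the two algorithms, Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

## 2. Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $|K|$ for volume, and $f^*$ for the conjugate of $f$. The letters $c$ and $C$ denote positive absolute constants, sufficiently small and large respectively. The duality gap is

$$\mathcal G(x,y):=\sup_{y'}\mathcal L(x,y')-\inf_{x'}\mathcal L(x',y)=f(x)+g(y)+g^*(Ax)+f^*(-A^\top y).$$

**Definition 2.1.** A *method* knows $A$ and learns about $f$ and $g$ only through subproblems. In a primal subproblem it chooses any proper closed convex *kernel* $\psi$ whose domain meets that of $f$. It receives a minimizer $x$ of $f+\psi$ and the value $f(x)$. Dual subproblems are analogous. Kernels may depend measurably on all earlier answers, and all other computation is free.

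We let $\mathcal E_{\rm det}(N,M)$ be the infimum of the gaps that deterministic methods can guarantee on all instances with at most $N$ primal and $M$ dual subproblems. We define $\mathcal E_{\rm ran}(N,M)$ likewise for randomized methods that succeed with probability at least $2/3$ on every instance.

By [6, Theorem 1],

$$\mathcal E_{\rm ran}(N,M)\le\mathcal E_{\rm det}(N,M)\le C/N\qquad(M\ge N).\tag{2.1}$$

Our algorithms output convex combinations $\hat x=\sum\lambda_ix_i$ and $\hat y=\sum\mu_jy_j$ of returned points. We bound the *certificate*

$$\sum\lambda_if(x_i)+\sum\mu_jg(y_j)+g^*(A\hat x)+f^*(-A^\top\hat y),\tag{2.2}$$

which is at least $\mathcal G(\hat x,\hat y)$. A minimizer of $f$ and a minimizer of $g$ give a certificate of at most $2$.

**Lemma 2.2.** *It suffices to prove upper bounds on (2.2) for $A=I_d$. It suffices to prove lower bounds for methods whose kernels are strictly convex.*

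*Proof.* Write $A=A_2^\top A_1$, where $A_1,A_2$ have $d$ rows and norm at most one. Put $\tilde f(\xi)=\min\{f(x):A_1x=\xi\}$, and define $\tilde g$ similarly. These functions are proper, closed and convex, with domains in $\mathbb B$. The kernel $\psi\circ A_1$ for $f$ simulates the kernel $\psi$ for $\tilde f$, and likewise for $g$. Since $\tilde f^*=f^*\circ A_1^\top$ and $\tilde g^*=g^*\circ A_2^\top$, the certificates of the two problems coincide.

For the second claim, run a given method on $(f+\delta\|\cdot\|^2,\,g+\delta\|\cdot\|^2)$. This is a method for $(f,g)$ with strictly convex kernels, and the two gaps differ by at most $2\delta$. Let $\delta\to0$. ∎

From now on $A=I_d$. We use the following known facts.

**Proposition 2.3.**

1. *([9, 18]) Under a log-concave probability density, every halfspace containing the mean has mass at least $1/e$.*
2. *([21]) Marginals of log-concave functions are log-concave.*
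3. *([8, Chapters 2–4]) Draw $S\ge C\delta^{-2}(d+\log(1/\alpha))$ independent points from a distribution on $\mathbb R^d$. With probability at least $1-\alpha$, the empirical and true masses differ by at most $\delta$ on every slab $\{y:\langle w,y\rangle\in J\}$, where $J$ is an interval.*
4. *([17, 18]) Let $U$ be concave and $L$-Lipschitz on $\mathbb B\subset\mathbb R^d$. A point within total variation distance $\delta$ of the density proportional to $e^U$ can be generated with at most $C(d\log((2+L)/\delta))^C$ evaluations of $U$.*

## 3. A Deterministic Balanced Primal-Dual Algorithm

### 3.1. Algorithmic framework

The algorithm shrinks a convex set of points $z=(x,y,r,s,v)$ in $Z_0:=\mathbb B\times\mathbb B\times[-13,13]^3$. Here $r$, $s$ and $v$ are guesses for $g^*(x)$, $g(y)$ and the optimal value. Dual steps remove small pieces of this set until one primal step can remove almost all of it.

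All kernels are differentiable. A primal answer $x_i$ therefore comes with $u_i=-\nabla\psi(x_i)\in\partial f(x_i)$, and a dual answer $y_j$ comes with $w_j=-\nabla\phi(y_j)\in\partial g(y_j)$. They produce the cuts

$$f(x_i)+\langle u_i,x-x_i\rangle+r\le v-\varepsilon,\qquad f(x_i)+\langle x_i,y\rangle-s\ge v+\varepsilon,\tag{3.1}$$

$$\langle x,y_j\rangle-g(y_j)\le r,\qquad g(y_j)+\langle w_j,y-y_j\rangle\le s.\tag{3.2}$$

Let $Z$ be the subset of $Z_0$ that satisfies all cuts obtained so far.

**Algorithm 1** (parameters $\varepsilon\in(0,1]$ and $\eta\in(0,1)$).

1. Solve one subproblem of each kind with kernel $0$. Subtract constants so that $\min f=\min g=0$.
2. While $|Z|\ge(\varepsilon/54)^{2d+3}|Z_0|$, let $Z^\eta$ be the set of centroids of convex bodies $K\subset Z$ with $|K|\ge\eta|Z|$, and take one of the following steps.
   - *Dual step.* If some $z,z'\in Z^\eta$ satisfy $r+s'<\langle x,y'\rangle$, use the dual kernel $\frac12\|\cdot-x-y'\|^2$.
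   - *Primal step.* Otherwise let $\Omega(\xi)=\sup_{z\in Z^\eta}\{\langle\xi,y\rangle-s\}$. Use a smooth convex $1$-Lipschitz primal kernel $\psi$ with $\Omega\le\psi\le\Omega+\varepsilon$, obtained by mollifying $\Omega$.
3. Return the convex combinations given by Lemma 3.2.

### 3.2. Convergence analysis

**Lemma 3.1.** *A dual step multiplies $|Z|$ by at most $1-\eta/e$. A primal step multiplies it by less than $\eta$.*

*Proof.* In a dual step $w_j=x+y'-y_j$. If $z$ satisfied the first cut in (3.2) and $z'$ the second, adding them would give

$$r+s'\ge\langle x,y'\rangle+\|y'-y_j\|^2,$$

contrary to the choice of $z,z'$. Hence a cut removes the centroid of a body $K\subset Z$ with $|K|\ge\eta|Z|$. By Proposition 2.3(1), it removes volume at least $|K|/e$.

In a primal step, $\Omega(x)\le r$ for every $z\in Z^\eta$. If such a point satisfied both cuts in (3.1), subtracting them would give

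$$2\varepsilon\le\langle x_i,y\rangle-s+\langle\nabla\psi(x_i),x-x_i\rangle-r\le\psi(x)-r\le\varepsilon.$$

The middle inequality uses $\langle x_i,y\rangle-s\le\psi(x_i)$ and convexity. Thus the new set misses $Z^\eta$. A convex body contains its centroid, so the new volume is less than $\eta|Z|$. ∎

**Lemma 3.2.** *At termination, the answers determine a certificate of at most $6\varepsilon$.*

*Proof.* Let $\underline f$ and $\underline g$ be the maxima of the recorded tangents of $f$ and $g$. Put $\underline h(x)=\max_j\{\langle x,y_j\rangle-g(y_j)\}$ and

$$V_1=\min_{x\in\mathbb B}\{\underline f(x)+\underline h(x)\},\qquad V_2=\max_{y\in\mathbb B}\Big\{\min_i[f(x_i)+\langle x_i,y\rangle]-\underline g(y)\Big\}.$$

Since $\underline f\le f$ and $\underline g\le g$, the minimax theorem supplies weights with

$$V_1\le-f^*(-\hat y)-\sum\mu_jg(y_j),\qquad V_2\ge\sum\lambda_if(x_i)+g^*(\hat x).$$

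The certificate is therefore at most $V_2-V_1$.

Suppose that $V_2-V_1>6\varepsilon$. Take optimizers $x,y$ above, and set $r=\underline h(x)+\varepsilon$, $s=\underline g(y)+\varepsilon$ and $v=(V_1+V_2)/2$. This point $z$ satisfies all cuts with slack $\varepsilon$.

The normalization and the bound $\|w_j\|\le3$ give $0\le g(y_j)\le6$. On $\mathbb B$ we thus have $0\le\underline g\le12$, $\underline f\ge0$ and $|\underline h|\le1$. Also $-1\le V_1<V_2\le1$, so $z\in Z_0$. Since $\|u_i\|\le1$, the affine function defining each cut varies by at most $54$ on $Z_0$. Hence $Z$ contains $z+\frac{\varepsilon}{54}(Z_0-z)$, which contradicts termination. ∎

**Theorem 3.3.** *For all $d,N\ge1$ and $M\ge2N$,*

$$\mathcal E_{\rm det}(N,M)\le324\,(N/M)^{(N-1)/(4d+6)}.$$

*Proof.* Put $\eta=\sqrt{N/M}$ and $D=(N-1)\log(1/\eta)$, and define $\varepsilon$ by $(\varepsilon/54)^{2d+3}=e^{-D}$. The asserted bound is $6\varepsilon$, so we may assume $\varepsilon\le1$.

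By Lemma 3.1, the algorithm solves at most $N$ primal and $2+eD/\eta$ dual subproblems. Since $e\log t\le t$, the latter number is at most $2+(N-1)\eta^{-2}\le M$. Lemma 3.2 gives the result. ∎

## 4. An Improved Variant by Randomization

### 4.1. Algorithmic framework

We now use dual subproblems to draw samples, and build the primal kernel from the samples.

For $\sigma\in(0,1]$, let $G(y)=\min_{y'}\{g(y')+\|y-y'\|^2/(2\sigma)\}$, with minimizer $p(y)$. One dual subproblem evaluates both. For $x\in\mathbb B$, the function $U_x(y)=\langle x,y\rangle-G(y)$ is concave and $(3/\sigma)$-Lipschitz on $\mathbb B$. From $G\le g$ and Young's inequality,

$$\max_{\mathbb B}U_x\ge g^*(x),\qquad U_x(y)\le\langle x,p(y)\rangle-g(p(y))+\sigma/2.\tag{4.1}$$

For $\beta>0$, let $\pi_{\beta,x}$ be the distribution on $\mathbb B$ with density proportional to $e^{\beta U_x}$. Define

$$\Lambda_\beta(x)=\log\Big(\frac1{|\mathbb B|}\int_{\mathbb B}e^{\beta U_x(y)}dy\Big),\qquad P_\beta=\beta f+\Lambda_\beta,\qquad\delta_\beta(x)=P_\beta(x)-\min P_\beta.$$

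**Algorithm 2** (parameters $\Delta,\theta,\sigma,S$, with $\beta_k=\frac\Delta2(1+\theta)^{k-1}$).

1. Let $x^0$ minimize $f$.
2. For $k=1,\dots,N-1$, put $\beta=\beta_k$ and $x=x^{k-1}$. Draw $y_1,\dots,y_S$ independently from $\pi_{\beta,x}$. Let $x^k$ solve the primal subproblem with kernel
$$\psi(\xi)=\frac1\beta\log\Big(\frac1S\sum_{j=1}^Se^{\beta\langle\xi-x,y_j\rangle}\Big).\tag{4.2}$$
3. Using the data of the last iteration, return $\hat x=x^{N-1}$ and $\hat y=\sum\mu_jp(y_j)$, where $\mu_j\propto e^{\beta\langle\hat x-x,y_j\rangle}$.

### 4.2. Convergence analysis

The first lemma controls an increase of $\beta$. The second shows that one primal subproblem repairs its effect.

**Lemma 4.1.** *For $x\in\operatorname{dom}f$ and $0<\theta<1$, we have $\delta_{(1+\theta)\beta}(x)\le2\delta_\beta(x)-d\log(1-\theta^2)$.*

*Proof.* We have $\beta^d\int_{\mathbb B}e^{\beta U_x(y)}dy=\int_{\beta\mathbb B}e^{\beta U_x(w/\beta)}dw$. The last integrand, extended by zero, is log-concave in $(\beta,w)$. By Proposition 2.3(2), $\beta\mapsto P_\beta(x)+d\log\beta$ is concave.

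On the other hand, $P_\beta(\xi/\beta)$ is jointly convex in $(\beta,\xi)$, so $\min P_\beta$ is convex in $\beta$. Hence $\delta_\beta(x)+d\log\beta$ is concave. Apply this at $(1\pm\theta)\beta$ and use $\delta_{(1-\theta)\beta}(x)\ge0$. ∎

**Lemma 4.2.** *Suppose that $\Delta\ge1$, $\delta_\beta(x)\le\Delta$ and $S\ge C(d+\log(1/\alpha))e^{160\Delta}$. With probability at least $1-2\alpha$, every minimizer $x^+$ of $f+\psi$, with $\psi$ as in (4.2), satisfies*

$$\Lambda_\beta(x^+)-\Lambda_\beta(x)\le\beta\psi(x^+)+\log2,\qquad\delta_\beta(x^+)\le\log(2/\alpha).\tag{4.3}$$

*Proof.* Write $\pi=\pi_{\beta,x}$, and let $\widehat{\mathbb E}$ denote the sample average. Put $L=8(\Delta+1)$ and $H=e^{10(L+1)}$. By Proposition 2.3(3), with probability at least $1-\alpha$ the empirical measure is within $1/(8H)$ of $\pi$ on every slab. Assume this event.

Let $X(y)=\beta\langle x^+-x,y\rangle$, $K(t)=\log\mathbb E_\pi e^{tX}$, $\widehat K(t)=\log\widehat{\mathbb E}e^{tX}$ and $D=\beta(f(x)-f(x^+))$. For $0\le t<1$, consider the point $x+t(x^+-x)$. Convexity of $f$ and $\delta_\beta(x)\le\Delta$ give $tD-K(t)\le\Delta$. Minimality of $x^+$ gives $(1-t)D\ge\widehat K(1)-\widehat K(t)$, so $D\ge\widehat K'(t)$. Therefore

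$$t\widehat K'(t)-K(t)\le\Delta\qquad(0\le t<1).\tag{4.4}$$

Let $W_t=e^{tX-K(t)}$, $\pi_t=W_t\pi$ and $I(t)=\mathbb E_{\pi_t}\log W_t$. Since $w\log w\ge-1/e$, we have $\mathbb E_{\pi_t}(\log W_t)_+\le I(t)+1$. Markov's inequality gives

$$\pi_t(W_t>H)\le1/10\qquad\text{whenever }I(t)\le L.\tag{4.5}$$

For an interval $J\subset[0,H]$, the sets $\{W_t\in J,\ W_t>a\}$ are slabs. Integrating over $a\in[0,H]$ gives

$$\big|\widehat{\mathbb E}[W_t;W_t\in J]-\pi_t(W_t\in J)\big|\le1/8.\tag{4.6}$$

We claim that $I(1)\le L$. Otherwise $I(t)=L$ for some $t<1$, since $I$ is continuous and $I(0)=0$. The measure $\pi_t$ is log-concave and $\log W_t$ is affine, so Proposition 2.3(1) gives $\pi_t(W_t\ge e^L)\ge1/e$. By (4.5) and (4.6),

$$m:=\widehat{\mathbb E}[W_t;W_t\ge e^L]\ge\tfrac1e-\tfrac1{10}-\tfrac18\ge\tfrac18,\qquad\widehat{\mathbb E}[W_t;W_t<e^L]\le\tfrac78.$$

Consequently,

$$t\widehat K'(t)-K(t)=\frac{\widehat{\mathbb E}[W_t\log W_t]}{\widehat{\mathbb E}W_t}\ge\frac{Lm-1/e}{m+7/8}\ge\frac L8-\frac1e>\Delta,$$

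which contradicts (4.4). This proves the claim.

Now (4.5) and (4.6) give $e^{\widehat K(1)-K(1)}=\widehat{\mathbb E}W_1\ge1/2$. This is the first inequality in (4.3).

Finally, fix a minimizer $x^*$ of $P_\beta$ before sampling. By Markov's inequality, with probability at least $1-\alpha$,

$$\beta\psi(x^*)\le\Lambda_\beta(x^*)-\Lambda_\beta(x)+\log(1/\alpha).$$

Together with the first inequality and $(f+\psi)(x^+)\le(f+\psi)(x^*)$, this yields the second. ∎

**Theorem 4.3.** *If $(2dN)^C\le M\le e^d$ and $\gamma=\sqrt{(\log M)/d}$, then $\mathcal E_{\rm ran}(N,M)\le Ce^{-c\gamma N}$.*

*Proof.* We may assume $\gamma N\ge2$, since otherwise the bound is trivial. Choose

$$\Delta=\tfrac1{400}\log M,\qquad\theta=\sqrt{\Delta/(4d)}=\gamma/40,\qquad\alpha=1/(20N),\qquad\sigma=\sqrt{d/\beta_{N-1}},$$

and take the smallest $S$ allowed by Lemma 4.2. The hypothesis gives $\Delta\ge4\log(2/\alpha)$ and $2S/\alpha\le M$. We show that the certificate is at most $9\sigma$. We may assume $\sigma\le1$, and we first suppose that sampling is exact.

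Since $\Lambda_\beta$ is $\beta$-Lipschitz, $\delta_{\beta_1}(x^0)\le2\beta_1=\Delta$. If $\delta_{\beta_k}(x^{k-1})\le\Delta$ and (4.3) holds, Lemma 4.1 gives

$$\delta_{\beta_{k+1}}(x^k)\le2\log(2/\alpha)+2d\theta^2\le\Delta.$$

Thus (4.3) holds in all iterations, except with probability $2\alpha(N-1)$.

Consider the last iteration. As $\nabla\psi(\hat x)=\sum\mu_jy_j$, the point $\hat x$ minimizes $\xi\mapsto f(\xi)+\sum\mu_jU_\xi(y_j)$. By (4.1), the certificate is at most

$$g^*(\hat x)-\sum\mu_jU_{\hat x}(y_j)+\sigma/2.\tag{4.7}$$

We need three estimates.

- Convexity of $\psi$, the identity $\psi(x)=0$ and (4.3) give
$$\beta\sum\mu_j\langle\hat x-x,y_j\rangle\ge\beta\psi(\hat x)\ge\Lambda_\beta(\hat x)-\Lambda_\beta(x)-\log2.$$
- The set where $e^{\beta U_x-\Lambda_\beta(x)}<\alpha/S$ has $\pi_{\beta,x}$-mass at most $\alpha/S$. So, except with probability $\alpha$, all samples satisfy $\beta U_x(y_j)\ge\Lambda_\beta(x)-\log(S/\alpha)$.
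- Shrinking $\mathbb B$ by the factor $\sigma^2$ toward a maximizer of $U_{\hat x}$ and using (4.1) gives
$$\Lambda_\beta(\hat x)\ge\beta(g^*(\hat x)-6\sigma)-2d\log(1/\sigma).$$

Since $\log(2S/\alpha)\le d$, these show that (4.7) is at most $7\sigma+\sigma^2(2\log(1/\sigma)+1)\le9\sigma$. The failure probability is at most $1/10$.

Now generate each sample by Proposition 2.3(4), with error $1/(10NS)$. This adds at most $1/10$ to the failure probability. The logarithms of the Lipschitz constants and of $NS$ are $O(N+d)$. Hence the number of dual subproblems is at most $M^{2/5}$ times a fixed power of $2dN$, which is at most $M$.

We have proved $\mathcal E_{\rm ran}\le9\sigma\le C\gamma^{-1}e^{-c\gamma N}$. Taking the geometric mean with (2.1) and using $\gamma N\ge2$ removes the factor $\gamma^{-1}$. ∎

## 5. Lower Bounds for All Bregman Kernels

Throughout this section, $2\le d\le M\le e^{cd}$ and $1\le N\le M$. Kernels are strictly convex, as Lemma 2.2 permits.

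We give the method additional freedom. It may solve $M$ subproblems of *each* kind, provided that the primal ones form at most $N$ consecutive runs. Put $T=2N+4$. Assign the subproblems greedily to blocks $1,\dots,T-2$, with odd blocks primal and even blocks dual. Blocks may be empty. The last two blocks, $T-1$ and $T$, are reserved for examining the output $\hat x$, which we may assume lies in $\mathbb B$.

### 5.1. The hard instances

Given convex $1$-Lipschitz functions $h_0,h_1$ on $\mathbb R^d$, define

$$f(x)=h_1(x),\qquad g(y)=\max_{\xi\in\mathbb B}\{\langle\xi,y\rangle-h_0(\xi)\}\qquad(x,y\in\mathbb B),$$

with value $+\infty$ outside $\mathbb B$. Since the subgradients of $h_0$ lie in $\mathbb B$, we have $g^*=h_0$ on $\mathbb B$. Therefore

$$\mathcal G(\hat x,\hat y)\ge(h_0+h_1)(\hat x)-\min_{\mathbb B}(h_0+h_1).\tag{5.1}$$

A *contact* of a function $h$ is a pair $(\xi,a)$ in which $a$ is affine, $a\le h$ and $a(\xi)=h(\xi)$. The kernels enter the proofs only through the next lemma.

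**Lemma 5.1.** *Every primal subproblem has a contact of $h_1$ that determines its answer: the answer is unchanged when $h_1$ is replaced by another function with this contact. The same holds for dual subproblems and $h_0$.*

*Proof.* Let $\xi$ be the primal minimizer. By the sum rule, $h_1$ has a tangent $a$ at $\xi$ such that $\xi$ minimizes $a+\psi$ on $\mathbb B$. The contact $(\xi,a)$ has the required property.

Let $y$ be the dual minimizer. By the sum rule, there is a maximizer $\xi$ in the definition of $g(y)$ such that $y$ minimizes $\langle\xi,\cdot\rangle+\phi$ on $\mathbb B$. There is also a tangent $a$ of $h_0$ at $\xi$ such that $\xi$ maximizes $\langle\cdot,y\rangle-a$ on $\mathbb B$. Any function with the contact $(\xi,a)$ produces a function $g'\ge\langle\xi,\cdot\rangle-a(\xi)$, with equality at $y$. So $y$ remains a minimizer, with the same value.

In both cases the minimizer is unique by strict convexity. ∎

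Both lower bounds use one random walk. Let $\nu=\lfloor d/2\rfloor$. Given $e_1,\dots,e_{i-1}$, draw $e_i$ uniformly from the unit vectors orthogonal to the preceding $\nu$ directions, or to all of them if $i\le\nu$. For $t<i$, let $\Pi_{i,t}$ be the orthogonal projector onto $\{e_j:i-\nu\le j\le t\}^\perp$.

A uniform unit vector $u$ in dimension $k$ satisfies $\mathbb E\exp\langle w,u\rangle\le\exp(\|w\|^2/(2k))$. Hence, conditionally on $e_1,\dots,e_{i-1}$,

$$\mathbb E\exp\langle w,e_i\rangle\le\exp(\|w\|^2/d),\qquad\mathbb P\big(|\langle w,e_i\rangle|>\kappa\|\Pi_{i,i-1}w\|\big)\le2e^{-d\kappa^2/4}.\tag{5.2}$$

Fix $b$ with $20(\log d)/d\le b\le1$, and put $\rho_i=\frac14\sqrt b\,e^{-b(i-1)}$. Define

$$x_t=\sum_{i\le t}(-1)^{i+1}\rho_ie_i,\qquad y_t=\sum_{i\le t}\rho_ie_i,\qquad\ell_t(x)=\sum_{i\le t}\rho_i\langle e_i,x-x_{i-1}\rangle,$$

$$r=\ell_T(x_T)+\frac{(-1)^T\rho_{T+1}^2}{1+e^{-2b}},\qquad\varepsilon=\frac{\rho_{T+1}^2}4=\frac b{64}e^{-2bT}.$$

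All summation indices are at most $T$. The quantity $\tau_t=\sum_{i>t}\sum_{j>i+\nu}\rho_i\rho_j$ accounts for pairs of directions that need not be orthogonal. Summing geometric series gives

$$\sum_{i>t}\rho_i\le\frac{2\rho_{t+1}}b,\qquad\sum_{i>t}\rho_i^2\le\frac{2\rho_{t+1}^2}b,\qquad\tau_t\le\frac{4e^{-bd/2}}{b^2}\rho_{t+1}^2\le\frac{\rho_{t+1}^2}{100}.\tag{5.3}$$

In particular, $\|x_t\|,\|y_t\|\le1/2$. Expanding the definitions and using $e_i\perp e_j$ for $0<|i-j|\le\nu$, we obtain

$$\Big|r-\ell_t(x_T)-\frac{(-1)^t\rho_{t+1}^2}{1+e^{-2b}}\Big|\le\tau_t,\tag{5.4}$$

$$\big|\ell_T(x)-\ell_t(x)-\langle y_T-y_t,x-x_t\rangle\big|\le\tau_t\qquad\text{for all }x.\tag{5.5}$$

The alternating sign in (5.4) lets us answer many subproblems of one kind before the walk must advance.

### 5.2. Deterministic methods

Fix $e_1,\dots,e_t$, and let $\mathbb P_t$ be the law of the rest of the walk. For an event $E$, let $\bar x_E,\bar y_E,\bar r_E,\bar\ell_E$ be the $\mathbb P_t$-expectations of $x_T,y_T,r,\ell_T$ conditioned on $E$.

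**Lemma 5.2.** *If $b\ge64\log(1/\eta)/d$ and $\mathbb P_t(E),\mathbb P_t(F)\ge\eta$, then*

$$(-1)^t\bar\ell_E(\bar x_F)\le(-1)^t\bar r_F-\varepsilon.$$

*Proof.* Let $R^2=\sum_{i>t}\rho_i^2$. Jensen's inequality and (5.2) give, for every $w$,

$$\langle w,\bar x_F-x_t\rangle\le\|w\|^2R^2/d+\log(1/\eta).$$

Optimizing over $w$ yields $\|\bar x_F-x_t\|^2\le4R^2\log(1/\eta)/d\le\rho_{t+1}^2/8$. The same bound holds for $\bar y_E-y_t$. Average (5.4) over $F$, and average (5.5) at $x=\bar x_F$ over $E$. This gives

$$(-1)^t\big(\bar r_F-\bar\ell_E(\bar x_F)\big)\ge\big(\tfrac12-\tfrac18-\tfrac1{50}\big)\rho_{t+1}^2\ge\varepsilon.\qquad∎$$

**Theorem 5.3.** *With $\gamma=(\log M)/d$, we have $\mathcal E_{\rm det}(N,M)\ge\frac cNe^{-C\gamma N}$.*

*Proof.* Take $\eta=1/(16M)$ and $b=\max\{1/T,\ 64\log(1/\eta)/d\}$. Our assumptions on $M$ put $b$ in the required range.

We build lists $\mathcal D_0,\mathcal D_1$ of pairs $(\xi,a)$, such that the pairs in each list are contacts of a common convex function. A continuation of the walk *survives* if

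$$(-1)^k\ell_T(\xi)\le a(\xi),\qquad a(x_T)\le(-1)^kr-\varepsilon\tag{5.6}$$

for all $(\xi,a)\in\mathcal D_k$ and $k=0,1$. At the start of block $t$, fix $e_t$ so that the conditional survival probability does not decrease. This is possible by averaging. We show that each new pair lowers this probability by at most $2\eta$. There are at most $2M+2\le4M$ pairs, so it remains at least $1/2$.

Consider a subproblem in block $t$, and let $k\in\{0,1\}$ be the parity of $t$. Let $h$ be the supremum of the following affine functions:

- those already recorded in $\mathcal D_k$;
- all $(-1)^k\bar\ell_E$, where $E$ is a set of survivors with $\mathbb P_t(E)\ge\eta$.

By induction, $h$ is finite and $1$-Lipschitz. By the first condition in (5.6), every old pair in $\mathcal D_k$ is a contact of $h$. Answer the subproblem as if $h_k=h$, and append the contact $(\xi,a)$ from Lemma 5.1.

Let $E$ be the set of previous survivors that violate the first new condition. If $\mathbb P_t(E)\ge\eta$, then $h(\xi)\ge(-1)^k\bar\ell_E(\xi)>a(\xi)$, which is impossible.

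Let $F$ be the set of previous survivors that violate the second. If $\mathbb P_t(F)\ge\eta$, then $h(\bar x_F)\ge a(\bar x_F)>(-1)^k\bar r_F-\varepsilon$. But every affine function defining $h$ is at most $(-1)^k\bar r_F-\varepsilon$ at $\bar x_F$, by (5.6) and Lemma 5.2. So this is impossible too, and the loss is at most $2\eta$.

In blocks $T-1$ and $T$, append in the same way a contact at the output $\hat x$. The resulting complete walk survives. Let $h_k$ be the maximum of the affine functions in $\mathcal D_k$. It has all the recorded contacts, so by Lemma 5.1 the method has exactly the constructed run on this fixed instance.

By (5.6), $(h_0+h_1)(\hat x)\ge0$ and $(h_0+h_1)(x_T)\le-2\varepsilon$. By (5.1), the gap is at least $2\varepsilon=\frac b{32}e^{-2bT}\ge\frac cNe^{-C\gamma N}$. ∎

### 5.3. Randomized methods

The instance must now be fixed in advance. We surround each $\ell_t$ by a wall that hides the later links of the chain.

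**Theorem 5.4.** *With $\gamma=\sqrt{(\log M)/d}$, we have $\mathcal E_{\rm ran}(N,M)\ge\frac cNe^{-C\gamma N}$.*

*Proof.* Take $\kappa=8\gamma$ and $b=\max\{1/T,8\kappa\}$, which again lies in the required range.

*Step 1: the walls.* For $t<i$, define

$$\omega_{i,t}(x)=\|\Pi_{i,t}(x-x_t)\|+\sum_{t<j<i-\nu}\rho_j.$$

This quantity is nonincreasing in $t$. Indeed, if $t+1\ge i-\nu$, then $\Pi_{i,t+1}$ annihilates $e_{t+1}$, and its range lies in that of $\Pi_{i,t}$. Otherwise both projectors are the identity, and the triangle inequality applies. Put

$$H_t(x)=(-1)^t\ell_t(x)+\kappa\sum_{i>t}\rho_i\,\omega_{i,t}(x).$$

Then $H_t=\max_{z\in Z_t}a_{t,z}$, where

$$Z_t=\kappa\sum_{i>t}\rho_i\Pi_{i,t}\mathbb B,\qquad a_{t,z}(x)=(-1)^t\ell_t(x)+\kappa\tau_t+\langle z,x-x_t\rangle,$$

and $Z_T=\{0\}$. These objects depend only on $e_1,\dots,e_t$.

*Step 2: the instance.* Call $z\in Z_s$ *$t$-admissible* if $|\langle z,e_j\rangle|\le\kappa\|z\|$ for $s<j\le t$. For $k=0,1$, let $h_k$ be the maximum of $a_{s,z}$ over $1\le s\le T$ of parity $k$ and $T$-admissible $z\in Z_s$.

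By (5.3), $\|z\|\le2\kappa\rho_{s+1}/b$, so $h_k$ is $1$-Lipschitz. For $T$-admissible $z$ we also have

$$\langle z,x_T-x_s\rangle\le(2\kappa/b)^2\rho_{s+1}^2\le\rho_{s+1}^2/16.$$

With (5.4), this gives $a_{s,z}(x_T)\le(-1)^sr-\varepsilon$. Hence

$$(h_0+h_1)(x_T)\le-2\varepsilon.\tag{5.7}$$

*Step 3: a simulated run.* Let $h^t$ be the maximum of $a_{s,z}$ over $1\le s\le t$ with the parity of $t$ and $t$-admissible $z\in Z_s$. It depends only on $e_1,\dots,e_t$, and $h^t\ge H_t$.

Fix the random seed of the method. Answer the subproblems of block $t$ using $h^t$, stopping the method if it exceeds its budget. Record the contacts from Lemma 5.1, and also a contact of $h^{T-1}$ at the output $\hat x$.

Each $h^t$ is the maximum of a compact family of affine functions. By Carathéodory's theorem, the function $a$ in a recorded contact $(\xi,a)$ is a convex combination of at most $d+1$ members $a_{s,z}$ of this family. Select the contacts and these members measurably. All data through block $t$ then depend only on $e_1,\dots,e_t$.

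Call a contact from block $t$ *good* if, for every $i>t$,

$$|\langle z,e_i\rangle|\le\kappa\|z\|\ \text{ for each selected }z,\qquad|\langle e_i,\xi-x_{i-1}\rangle|\le\kappa\,\omega_{i,i-1}(\xi).\tag{5.8}$$

By (5.2), all contacts are good except with probability at most

$$4M\,T\,(d+2)\cdot2M^{-16}\le96M^{-13}<1/3.$$

*Step 4: the simulation is the true run.* We show that a good contact $(\xi,a)$ of $h^t$ is a contact of $h_k$, where $k$ is the parity of $t$. By the first condition in (5.8), the selected vectors are $T$-admissible. So $a\le h_k$.

The pieces of $h_k$ with $s\le t$ are pieces of $h^t$. For $s>t$ of the same parity, the second condition in (5.8) and the monotonicity of $\omega$ give

$$|\ell_s(\xi)-\ell_t(\xi)|\le\kappa\sum_{t<i\le s}\rho_i\,\omega_{i,t}(\xi),\qquad\text{and hence}\qquad H_s(\xi)\le H_t(\xi)\le h^t(\xi).$$

Thus $h_k(\xi)\le h^t(\xi)=a(\xi)$, as required.

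If all contacts are good, Lemma 5.1 shows by induction that the true and simulated runs coincide. Moreover, $h_1(\hat x)\ge H_{T-1}(\hat x)$ and $h_0\ge\ell_T$. Therefore, by (5.8),

$$(h_0+h_1)(\hat x)\ge\rho_T\big(\langle e_T,\hat x-x_{T-1}\rangle+\kappa\,\omega_{T,T-1}(\hat x)\big)\ge0.$$

By (5.1) and (5.7), the gap is at least $2\varepsilon$ with probability greater than $2/3$ over the walk. Averaging over the seed gives a fixed instance with the same failure probability. Finally, $2\varepsilon=\frac b{32}e^{-2bT}\ge\frac cNe^{-C\gamma N}$. ∎

### 5.4. The optimal balance

**Theorem 5.5.** *There are absolute constants $c,C>0$ such that, whenever $(2dN)^C\le M\le e^{cd}$,*

$$\frac cN\exp\Big(-CN\frac{\log M}d\Big)\le\mathcal E_{\rm det}(N,M)\le C\min\Big\{\frac1N,\ \exp\Big(-cN\frac{\log M}d\Big)\Big\},$$

$$\frac cN\exp\Big(-CN\sqrt{\frac{\log M}d}\Big)\le\mathcal E_{\rm ran}(N,M)\le C\min\Big\{\frac1N,\ \exp\Big(-cN\sqrt{\frac{\log M}d}\Big)\Big\}.$$

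*Proof.* The lower bounds are Theorems 5.3 and 5.4. The upper bounds follow from (2.1) and Theorems 3.3 and 4.3, using $M/N\ge\sqrt M$ and $\log M\le d$. ∎

**Remark 5.6.** Let $\gamma$ be as in (1.3). Within the range of Theorem 5.5, the number of primal subproblems needed for a gap $\varepsilon$ is

$$\Theta(1/\varepsilon)\quad\text{if }\gamma\le\varepsilon\le c,\qquad\Theta\big(\gamma^{-1}\log(1/\varepsilon)\big)\quad\text{if }\varepsilon\le c\gamma^2.$$

The second lower bound uses $1/N\ge\gamma e^{-\gamma N}$. Between these two regimes, the bounds differ by at most a factor $O(\log(1/\gamma))$.

**Remark 5.7.** The TBDA solves $2N$ dual subproblems. For large $d$ and $N\le d/\log d$, Theorem 5.3 with $M=d$ shows that its worst-case duality gap is $\Omega(1/N)$. This holds however its three kernels, step sizes and extrapolation parameter are chosen from $A$ and the past answers. It remains true with polynomially many dual steps per iteration, with a constant depending on the degree.

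## 6. Conclusions

Extra dual subproblems and adaptive kernels can together reduce the number of primal subproblems, but only at a logarithmic rate of exchange. With $M$ dual subproblems, a digit of high accuracy costs $\Theta(d/\log M)$ primal subproblems deterministically and $\Theta(\sqrt{d/\log M})$ with randomization. Below these numbers of primal steps, PDHG is already optimal up to a constant.

These results count subproblems. A learned kernel may make a subproblem harder to solve, and Algorithm 1 is not claimed to be computationally efficient. The lower bounds assume that $g$ is known only through its subproblems, so they do not restrict kernels built from an explicit formula for $g$.

Two questions remain open. One is the logarithmic factor in the transition regime of Remark 5.6. The other is the sharp trade-off for dual budgets below the polynomial threshold of Theorem 5.5, in particular whether about $d$ dual and $\sqrt d$ primal subproblems can suffice simultaneously.
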